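\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}

\title{Concentration Inequalities for Diffusion Samplers with Overfitted Scores, with Application to Sample Reuse and Memorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a diffusion model can generate accurate samples while its score error stays large. When blocks of timesteps are fitted separately, by any algorithm with bounded output, the sampling error in total variation is bounded by the \emph{bias} of the algorithm plus a term that vanishes as the number of blocks grows. The bound holds with exponentially high probability for a single trained model, and it needs no assumption on the data distribution or on the smoothness or size of the model. The proof rests on two tools: 1) A McDiarmid-type inequality, in $\chi^2$-divergence, for products of independent random Markov kernels. 2) A dimension-free smoothing estimate for Euler schemes with bounded measurable drift. As an application, we study the nearest-neighbor interpolant of the denoising score matching data. It has zero training loss and an inconsistent score, yet it generates samples at the minimax rate, up to logarithms, for densities of smoothness at most two. For this model we also locate, up to logarithms, the amount of sample reuse at which generalization gives way to memorization.
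\end{abstract}

\section{Introduction}
This paper concerns the samples produced by a diffusion model whose score was fitted to finitely many noise draws. Let $X\sim P$, let $Y\sim N(0,I_d)$ be independent of $X$, and let $P_\sigma$ be the law of $X+\sigma Y$, with density $p_\sigma$. Denoising score matching (DSM) \cite{vincent,song} estimates
\begin{align}\label{eq:ustar}
u^*_\sigma(z)\coloneqq \E[Y\mid X+\sigma Y=z]=-\sigma\nabla\log p_\sigma(z)
\end{align}
by regression, pairing each of $n$ training examples with $m$ draws of $Y$. Take noise levels $\sigma_j^2=\sigma_0^2e^{-hj}$, $j=0,\dots,J$. Birrell \cite{birrell} proved concentration inequalities, which improve as $m$ grows, for the score error
\begin{align}\label{eq:score_err}
h\sum_{j<J}\|\widehat u_j-u^*_{\sigma_j}\|^2_{L^2(P_{\sigma_j})}
\end{align}
of the fitted model $\widehat u$. This quantity matters because, by Girsanov's theorem, it controls the error of the generated distribution $\mu[\widehat u]$.

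If a model is flexible enough to fit the noise in its training set, \eqref{eq:score_err} need not tend to zero, and this route gives nothing. We show that the samples can be accurate all the same. Suppose the timesteps are split into $K$ blocks, each fitted from its own draws by an arbitrary algorithm whose output is bounded by $R$. Put $S=R^2\log(\sigma_0^2/\sigma_J^2)$. Apart from the initialization error, we prove that with probability at least $1-\delta$,
\begin{align}\label{eq:intro_main}
\TV(\mu[\widehat u],P_{\sigma_J})^2\lesssim h\sum_{j<J}\|\E\widehat u_j-u^*_{\sigma_j}\|^2_{L^2(P_{\sigma_j})}+\frac{S(S+\log K+m)}{K}\log\frac e\delta\,.
\end{align}
The expectation is now inside the norm. The model is trained once and then frozen, and the sampler evaluates it once per step. The averaging is carried out by the sampling dynamics.

\subsection{Contributions}
\begin{itemize}
\item Theorem \ref{thm:kernels} is a concentration inequality for the whole law of a Markov chain with independent random kernels. It uses one-component differences in which the later variables are integrated out, and it has no complexity term.
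\item Theorem \ref{thm:euler} shows that an Euler scheme with a frozen random drift has nearly the same output law as the scheme with the mean drift. The drift need only be bounded and independent across time blocks. The constants are universal.
\item Theorem \ref{thm:dsm} gives \eqref{eq:intro_main}. It also shows that when $S(S+\log K+m)\ll K$, the generated distribution is close to one that does not depend on the training set. In that range no blockwise algorithm can memorize.
\item Theorem \ref{thm:nn} treats the nearest-neighbor interpolant for $\beta$-smooth densities on the torus, $0<\beta\le2$. Up to logarithms, its squared error in total variation is at most
\begin{align}\label{eq:intro_nn}
\Big(\frac{K}{nm}\Big)^{2\beta/d}+\frac mK\,.
\end{align}
Balancing the terms gives the minimax rate, although the score error is bounded below at every noise level. Once $m$ exceeds $K$ by a polylogarithmic factor, the same model reproduces its training set.
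\end{itemize}

\subsection{Related Works}
The standard convergence theorems for diffusion samplers assume that \eqref{eq:score_err} is small \cite{chen,benton}, as does the recent analysis of query complexity in \cite{wang}. Gupta et al.\ \cite{gupta} relax this to smallness outside an event of small probability. The statistical theory accordingly proceeds by proving that the score is consistent. This is the case for the sample-reuse bounds of \cite{birrell,birrell2} and for the minimax results of \cite{oko,zhang,dou,miyatake}. None of these arguments applies when the score error is of constant order on most of the space.

The closest earlier results allow a noisy oracle whose errors are drawn afresh at each query. Arsenyan, Vardanyan and Dalalyan \cite{arsenyan} show that diffusion samplers tolerate such errors in Wasserstein distance, under conditions of log-concavity type. Das, Nagaraj and Raj \cite{das} show that centered gradient noise enters the relative entropy of Langevin schemes only at second order, and Lemma \ref{lem:mean} is a version of their observation. For a trained model, statements of this kind describe the output law \emph{averaged over training runs}, an object also studied by Vastola \cite{vastola}. That average can be accurate when every individual run is not: the empirical measure, for example, has mean $P$. Our main task is to control the individual run. Stability of SDEs in weak norms of the drift is studied in \cite{galeati}, with constants that depend on the dimension.

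Farghly et al.\ \cite{farghly} argue that benign overfitting does not occur in diffusion models, measuring both fit and generalization by score-matching losses; see also \cite{latourelle}. There is no conflict with our result, in which the score does generalize badly. George, Veiga and Macris \cite{george} found, in a random features model, that larger $m$ promotes memorization. In regression, some interpolants are consistent \cite{belkin}. The nearest-neighbor rule is not, but it becomes so after bagging \cite{biau}. Theorem \ref{thm:nn} can be read as saying that the sampler does the bagging. To my knowledge, it is the first near-minimax guarantee for a diffusion model with an inconsistent score.

The idea of bounding one-component differences after integrating out the later variables is taken from \cite[Theorem 2.1]{birrell}, which builds on \cite{mcdiarmid,kontorovich}. Martingales in the time layers of a random environment are classical \cite{bolthausen,rassoul}. Lemma \ref{lem:smooth} is a parametrix expansion, and the stability estimate \eqref{eq:stability} is that of Soloff, Barber and Willett \cite{soloff}.

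\section{A McDiarmid-Type Inequality for Random Markov Kernels}\label{sec:kernels}
Below, $|\cdot|$ is the Euclidean norm, $\gamma=N(0,I_d)$, and $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The letters $c,C$ denote positive constants that may change between lines. They are universal except in Section \ref{sec:nn}.

We will use the following inequality. If $D_k$ are martingale differences in a separable Hilbert space and $p\ge2$, then
\begin{align}\label{eq:rio}
\Big(\E\Big\|\sum_kD_k\Big\|^p\Big)^{2/p}\le(p-1)\sum_k\big(\E\|D_k\|^p\big)^{2/p}\,.
\end{align}
The real-valued case is in \cite{rio}. The general case follows by applying it to $W(D_k)$, where $W$ is an independent isonormal Gaussian process, since this multiplies every $L^p$ norm by the same constant.

\begin{theorem}\label{thm:kernels}
Let $\mu_0$ be a probability measure on a standard Borel space $\mathcal Z$ and let $\omega_1,\dots,\omega_K$ be independent. Let $Q_k$ be a Markov kernel on $\mathcal Z$ that depends measurably on $\omega_k$. Write $\overline Q_k=\E Q_k$ and $\overline Q_{k:l}=\overline Q_k\cdots\overline Q_l$, an empty product being the identity, and set
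\[
\mu_l\coloneqq\mu_0Q_1\cdots Q_l\,,\qquad \overline\mu_l\coloneqq\mu_0\overline Q_{1:l}\,.
\]
Suppose there are constants $a_{k,l}$ and $\alpha>0$ with the following properties.
\begin{enumerate}
\item Mean-difference bounds: for all $1\le k\le l\le K$, all $z\in\mathcal Z$ and all values of $\omega_k$,
\begin{align}\label{eq:meandiff}
\chi^2\big(\delta_zQ_k\overline Q_{k+1:l}\,\big\|\,\delta_z\overline Q_{k:l}\big)\le a_{k,l}\,.
\end{align}
\item Summability: $\sum_{k\le l}a_{k,l}\le\alpha$ for every $l$.
\end{enumerate}
Then for all $t\in[0,1]$,
\begin{align}
\Pp\big(\chi^2(\mu_K\|\overline\mu_K)\ge t\big)\le\exp\Big(1-\frac{t}{4e\alpha}\Big)\,.
\end{align}
\end{theorem}
\begin{remark}
The scalar inequality of \cite{birrell} would give concentration of $\int f\,d\mu_K$ for each fixed bounded $f$. Since $4\TV^2\le\chi^2$, Theorem \ref{thm:kernels} controls all such $f$ at once, a class too large for an entropy integral.
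\end{remark}
\begin{proof}
Write $\chi^2_l=\chi^2(\mu_l\|\overline\mu_l)$, so that $\chi_0^2=0$. Fix $l$, and assume inductively that $\chi^2_k$ is a bounded random variable for each $k<l$. We have the telescoping sum
\[
\mu_l-\overline\mu_l=\sum_{k=1}^lD_k\,,\qquad D_k\coloneqq\mu_{k-1}(Q_k-\overline Q_k)\overline Q_{k+1:l}\,.
\]
For bounded $f$, condition \eqref{eq:meandiff} and two applications of the Cauchy--Schwarz inequality give
\[
\Big|\int f\,dD_k\Big|\le\sqrt{a_{k,l}}\int\big(\overline Q_{k:l}f^2\big)^{1/2}d\mu_{k-1}\le\sqrt{a_{k,l}(1+\chi^2_{k-1})}\;\|f\|_{L^2(\overline\mu_l)}\,.
\]
Thus $D_k$ has a density in $L^2(\overline\mu_l)$, of squared norm at most $a_{k,l}(1+\chi^2_{k-1})$. In particular $\chi^2_l$ is bounded. These densities are martingale differences, because $D_k$ depends only on $\omega_1,\dots,\omega_k$ and has mean zero in $\omega_k$. For $r\ge1$, inequality \eqref{eq:rio} with $p=2r$ therefore yields
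\[
\|\chi^2_l\|_{L^r}\le2r\alpha\Big(1+\max_{k<l}\|\chi^2_k\|_{L^r}\Big)\,.
\]
If $4r\alpha\le1$, induction gives $\|\chi^2_K\|_{L^r}\le4r\alpha$. Take $r=t/(4e\alpha)$. If $r<1$ the claim is trivial. Otherwise Markov's inequality bounds the probability by $(4r\alpha/t)^r=e^{-r}$.
\end{proof}

\section{A Concentration Inequality for Euler Schemes with Random Drift}\label{sec:euler}
Fix an initial law $\mu_0$ on $\mathbb R^d$ and step sizes $s_j>0$. Given measurable fields $\theta_j:\mathbb R^d\to\mathbb R^d$, let $\mu^\theta$ be the law of $Z_J$, where
\begin{align}\label{eq:euler}
Z_0\sim\mu_0\,,\qquad Z_{j+1}=Z_j+s_j\big(G_j+\theta_j(Z_j)\big)\,,
\end{align}
and the $G_j\sim\gamma$ are independent. When the fields are random, $\mu^\theta$ is the law of $Z_J$ with the fields held fixed, so it is a random measure.

\begin{assumption}\label{ass:euler}
The steps are divided into consecutive blocks $B_1,\dots,B_K$, the random fields $\theta_j$ are jointly measurable, and for some $\kappa>0$ the following hold.
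\begin{enumerate}
\item The families $(\theta_j)_{j\in B_k}$, $k=1,\dots,K$, are independent.
\item There are constants $c_j$ with $|\theta_j|\le c_j$ everywhere and $\sum_{j\in B_k}c_j^2\le\kappa^2$ for each $k$.
\item The block variances $v_k\coloneqq\sum_{j\in B_k}s_j^2$ satisfy $v_{k+1}\ge e^{-\kappa^2}v_k$.
\end{enumerate}
\end{assumption}
Let $Q_k$ be the transition kernel of \eqref{eq:euler} across $B_k$. We need three elementary facts about $\xi=\exp(\langle\vartheta,G\rangle-|\vartheta|^2/2)$, where $G\sim\gamma$ and $|\vartheta|\le2$:
\begin{align}\label{eq:xi}
\E\xi^q=e^{q(q-1)|\vartheta|^2/2}\,,\qquad\|\xi-1\|_{L^4}\le C|\vartheta|\,,\qquad\|\xi-1-\langle\vartheta,G\rangle\|_{L^2}\le C|\vartheta|^2\,.
\end{align}

\subsection{Bounding the Mean Differences}
The effect of one block is of order $\kappa^2$ in $\chi^2$-divergence when that block ends. We show that later noise erases most of it, however irregular the later drifts are.

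\begin{lemma}\label{lem:smooth}
There is a universal $\kappa_0\in(0,1]$ such that, under Assumption \ref{ass:euler} with $\kappa\le\kappa_0$, the bounds \eqref{eq:meandiff} hold with
\[
a_{k,l}=C\kappa^2\Big(\frac1{l-k+1}+\kappa^2\Big)\,.
\]
\end{lemma}
\begin{proof}
\emph{One block.} Start block $k$ at $z$. Relative to the walk without drift, the path has density $M=\prod_{j\in B_k}\xi_j$, where $\xi_j$ is as in \eqref{eq:xi} with $\vartheta=\theta_j(Z_j)$ and $G=G_j$. Successive conditioning gives $\E M^{-2}\le e^{3\kappa^2}$ and shows that the partial products $M_{<j}$ have $L^4$ norm at most $C$. Applying \eqref{eq:rio} to $M-1=\sum_jM_{<j}(\xi_j-1)$ gives $\|M-1\|_{L^4}\le C\kappa$.

Now condition on the endpoint. We find that $Q_k(z,\cdot)$ is the law of $z+\sqrt{v_k}\,g$, where $g$ has a density $1+\psi_k(z,\cdot)$ with respect to $\gamma$, and by Jensen's inequality
\begin{align}\label{eq:psi}
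\int\psi_k(z,\cdot)\,d\gamma=0\,,\quad\|\psi_k(z,\cdot)\|_{L^4(\gamma)}\le C\kappa\,,\quad\int(1+\psi_k(z,\cdot))^{-2}d\gamma\le e^{3\kappa^2}\,.
\end{align}
By convexity, \eqref{eq:psi} also holds for $\overline\psi_k$, the average of $\psi_k$ over the random drift.

\emph{Several blocks.} Fix $z$ and the drift on $B_k$, and suppose first that $r\coloneqq l-k+1\le\kappa^{-2}$. Let $W_{k-1}=z$ and $W_i=W_{i-1}+\sqrt{v_i}\,g_i$, with independent $g_i\sim\gamma$. Evaluating $\psi_i$ and $\overline\psi_i$ at $(W_{i-1},g_i)$, set
\[
F\coloneqq\E\Big[(\psi_k-\overline\psi_k)\prod_{i=k+1}^l(1+\overline\psi_i)\,\Big|\,W_l\Big]\,,\qquad H\coloneqq\E\Big[\prod_{i=k}^l(1+\overline\psi_i)\,\Big|\,W_l\Big]\,.
\]
The two measures in \eqref{eq:meandiff} have densities $H+F$ and $H$ with respect to the law of $W_l$. Jensen's inequality and \eqref{eq:psi} give $\E H^{-2}\le e^{3r\kappa^2}\le e^3$. The divergence in \eqref{eq:meandiff} is therefore
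\begin{align}\label{eq:F}
\E[F^2/H]\le e^{3/2}\|F\|_{L^4}^2\,.
\end{align}

Let $T_\rho\phi(x)=\E\phi(\rho x+\sqrt{1-\rho^2}\,G)$. If $\int\phi\,d\gamma=0$, then
\begin{align}\label{eq:hyper}
\|T_\rho\phi\|_{L^4(\gamma)}\le\sqrt3\,\rho\,\|\phi\|_{L^4(\gamma)}\,,\qquad0\le\rho\le1\,.
\end{align}
For $\sqrt3\rho\ge1$ this holds because $T_\rho$ is a contraction. Otherwise write $T_\rho=T_{1/\sqrt3}T_{\sqrt3\rho}$. By Nelson's theorem \cite{nelson}, $T_{1/\sqrt3}$ has norm one from $L^2(\gamma)$ to $L^4(\gamma)$. By the Hermite expansion, $T_{\sqrt3\rho}$ has norm $\sqrt3\rho$ on centered functions in $L^2(\gamma)$.

Expand the product in $F$. There is one term for each sequence $k=i_1<\dots<i_q\le l$, and we put $i_{q+1}=l+1$. This term is the conditional expectation of $\prod_{b=1}^q\phi_b(W_{i_b-1},g_{i_b})$, where each $\phi_b(w,\cdot)$ is centered and has $L^4(\gamma)$ norm at most $C\kappa$. Define
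\[
V_b\coloneqq\sum_{i_b\le i<i_{b+1}}v_i\,,\qquad U_b\coloneqq\frac{W_{i_{b+1}-1}-W_{i_b-1}}{\sqrt{V_b}}\,,\qquad\rho_b^2\coloneqq\frac{v_{i_b}}{V_b}\le\frac e{i_{b+1}-i_b}\,.
\]
The inequality uses part 3 of Assumption \ref{ass:euler} and $r\kappa^2\le1$. The $U_b$ are independent standard Gaussians, and they determine $W_l$ and every $W_{i_b-1}$. Given them, the $g_{i_b}$ are independent with laws $N(\rho_bU_b,(1-\rho_b^2)I_d)$. Conditioning the product on $U_1,\dots,U_q$ thus turns it into
\[
\prod_{b=1}^q\big(T_{\rho_b}\phi_b(W_{i_b-1},\cdot)\big)(U_b)\,.
\]
Here $W_{i_b-1}$ depends only on $U_1,\dots,U_{b-1}$. Integrate the fourth power in the order $U_q,\dots,U_1$ and use \eqref{eq:hyper}. This bounds the $L^4$ norm by $\prod_b\varepsilon(i_{b+1}-i_b)^{-1/2}$, where $\varepsilon=C_1\kappa$ for a universal $C_1\ge1$. Conditioning further on $W_l$ cannot increase the norm.

Summing over sequences gives $\|F\|_{L^4}\le A_r$, where
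\[
A_r=\frac\varepsilon{\sqrt r}+\sum_{i=1}^{r-1}\frac\varepsilon{\sqrt i}\,A_{r-i}\,.
\]
Since $\sum_{i=1}^{r-1}(i(r-i))^{-1/2}\le\pi$, induction shows that $A_r\le2\varepsilon/\sqrt r$ for $r\le r_0\coloneqq\lfloor(2\pi\varepsilon)^{-2}\rfloor$. Note that $r_0\le\kappa^{-2}$, and choose $\kappa_0$ so that $r_0\ge1$. By \eqref{eq:F}, the divergence is at most $C\kappa^2/r$ when $r\le r_0$. When $r>r_0$, the data processing inequality bounds it by its value after $r_0$ blocks, which is at most $C\kappa^2/r_0\le C\kappa^4$.
\end{proof}

\subsection{Identifying the Mean}
\begin{lemma}\label{lem:mean}
Under Assumption \ref{ass:euler} with $\kappa\le1$, let $\overline\theta_j(z)=\E\theta_j(z)$. Then
\[
\KL\big(\overline\mu_K\,\big\|\,\mu^{\overline\theta}\big)\le CK\kappa^4\,.
\]
\end{lemma}
\begin{proof}
Start block $k$ at $z$, and now take the scheme with drift $\overline\theta$ as the reference. Let $G_j$ be its Gaussian increments and put $\eta_j=\theta_j(Z_j)-\overline\theta_j(Z_j)$, so that $|\eta_j|\le2c_j$. The path with drift $\theta$ has density $M=\prod_j\xi_j$, where now $\vartheta=\eta_j$. We have
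\[
M-1-\sum_j\langle\eta_j,G_j\rangle=\sum_j\Big[(M_{<j}-1)(\xi_j-1)+\big(\xi_j-1-\langle\eta_j,G_j\rangle\big)\Big]\,.
\]
For fixed $\theta$ the summands are martingale differences, and $\E(M_{<j}-1)^2\le e^{4\kappa^2}-1$. By \eqref{eq:xi}, the second moment of the sum is at most $C\sum_j(\kappa^2c_j^2+c_j^4)\le C\kappa^4$.

Averaging over $\theta$ with the path held fixed removes the term $\sum_j\langle\eta_j,G_j\rangle$. By Jensen's inequality, the averaged path law has $\chi^2$-divergence at most $C\kappa^4$ from the reference. The same bound then holds for the relative entropy of $\overline Q_k(z,\cdot)$ with respect to the block kernel with drift $\overline\theta$. The chain rule over the $K$ blocks finishes the proof.
\end{proof}

\subsection{Combining the Two Estimates}
\begin{theorem}\label{thm:euler}
Under Assumption \ref{ass:euler}, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
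\begin{align}\label{eq:euler_main}
\TV\big(\mu^\theta,\mu^{\overline\theta}\big)^2\le C\big(\kappa^2\log(eK)+K\kappa^4\big)\log\frac e\delta\,.
\end{align}
\end{theorem}
\begin{remark}
Comparing the laws of the paths gives the bound $K\kappa^2$. If $K\kappa^2$ is held fixed and $K\to\infty$, that bound is constant, while \eqref{eq:euler_main} is $O(K^{-1}\log K)$. This rate is optimal up to the logarithm. To see this, take $d=1$, $J=K$, $Z_0=0$, $s_j=1$, and constant fields $\theta_j=\pm\kappa$ with independent fair signs. Then $\mu^\theta=N(\sum_j\theta_j,K)$, and $\TV^2$ is of order $\kappa^2$.
\end{remark}
\begin{remark}\label{rem:local}
Short-range dependence can be allowed. Let $\kappa\le1$, and suppose only that for each $k$ the drifts before $B_k$ are independent of those after it. Replace $\theta$ by $\overline\theta$ on every $g$-th block, where $g=\lceil1/\kappa\rceil$. By Pinsker's inequality on paths, this costs at most $K\kappa^2/g$ in $\TV^2$. Group the blocks $g$ at a time, adding any remainder to the last group. The groups satisfy Assumption \ref{ass:euler} with $2g\kappa^2$ in place of $\kappa^2$. Hence \eqref{eq:euler_main} holds with right-hand side $C\kappa(\log(eK)+K\kappa^2)\log(e/\delta)$.
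\end{remark}
\begin{proof}[Proof of Theorem \ref{thm:euler}]
Since $\TV\le1$, we may assume $\kappa\le\kappa_0$. By Lemma \ref{lem:smooth}, Theorem \ref{thm:kernels} applies with $\alpha=C(\kappa^2\log(eK)+K\kappa^4)$. Let $t=4e\alpha\log(e/\delta)$, where again we may assume $t\le1$. Then $\TV(\mu^\theta,\overline\mu_K)^2\le t/4$ with probability at least $1-\delta$. Combine this with Lemma \ref{lem:mean}, Pinsker's inequality and the triangle inequality.
\end{proof}

\section{Concentration Inequalities for Diffusion Models with Sample Reuse}\label{sec:dsm}
Let $\mathcal X$ be $\mathbb R^d$ or the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Formula \eqref{eq:ustar} holds in both cases. Let $\sigma_j^2=\sigma_0^2e^{-hj}$, $s_j^2=\sigma_j^2-\sigma_{j+1}^2$ and $L=Jh$. For a model $u=(u_j)_{j<J}$, write $\mu[u]$ for the law of $Z_J$ under the usual discretization of the reverse SDE,
\begin{align}\label{eq:sampler}
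Z_0\sim\mu_0\,,\qquad Z_{j+1}=Z_j-\frac{s_j^2}{\sigma_j}\,u_j(Z_j)+s_jG_j\,.
\end{align}
The initial law $\mu_0$ is fixed in advance.

\begin{assumption}\label{ass:dsm}
Let $L\ge1$ and $m>0$, and divide the steps into $K$ consecutive blocks of equal length.
\begin{enumerate}
\item The examples $X_1,\dots,X_n$ are independent draws from an arbitrary distribution $P$ on $\mathcal X$.
\item Block $k$ receives $N_{i,k}\sim\mathrm{Poisson}(m/K)$ pairs $(X_i,Y)$ from example $i$, each with a new $Y\sim\gamma$. The examples, counts and noises are independent.
\item The fields $(\widehat u_j)_{j\in B_k}$ are jointly measurable functions of the point $z$, the pairs received by block $k$, and an independent random seed belonging to that block.
\item There is $R\ge\sqrt d$ such that $|\widehat u_j|\le R$ everywhere.
\end{enumerate}
\end{assumption}
\begin{remark}
Part 2 is what results from choosing a Poisson$(nm)$ number of example--block pairs uniformly with replacement, so each example is used $m$ times on average. Part 3 allows each block to minimize the DSM loss $\sum_{(X_i,Y)}\sum_{j\in B_k}|u_j(X_i+\sigma_jY)-Y|^2$ over any class, by any method. Part 4 can be enforced by clipping, and the natural scale is $R^2\approx d$ because $\E|u^*_\sigma(X+\sigma Y)|^2\le d$.
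\end{remark}

\begin{theorem}\label{thm:dsm}
Under Assumption \ref{ass:dsm}, define
\[
\overline u\coloneqq\E[\widehat u\mid X_1,\dots,X_n]\,,\quad u^\circ\coloneqq\E\widehat u\,,\quad S\coloneqq R^2L\,,\quad\epsilon_m^2\coloneqq\frac{S(S+\log K+m)}K\,.
\]
For every $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item The auxiliary randomness is integrated out:
\begin{align}\label{eq:dsm1}
\TV(\mu[\widehat u],\mu[\overline u])\le C\epsilon_0\sqrt{\log(e/\delta)}\,.
\end{align}
This also holds conditionally on the examples.
\item The training set is integrated out:
\begin{align}\label{eq:dsm2}
\TV(\mu[\widehat u],\mu[u^\circ])\le C\epsilon_m\sqrt{\log(e/\delta)}\,.
\end{align}
\item The sampling error is controlled by the bias:
\begin{align}\label{eq:dsm3}
\TV(\mu[\widehat u],P_{\sigma_J})\le\TV(\mu_0,P_{\sigma_0})+\Big(h\sum_{j<J}\|u^\circ_j-u^*_{\sigma_j}\|^2_{L^2(P_{\sigma_j})}\Big)^{1/2}+C\epsilon_m\sqrt{\log(e/\delta)}\,.
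\end{align}
\end{enumerate}
\end{theorem}
\begin{remark}
The measure $\mu[u^\circ]$ is not random, so \eqref{eq:dsm2} limits memorization. Fix any measurable notion of being a near-copy of a point. The probability of generating a near-copy of a training example then differs by at most $C\epsilon_m$ from the same probability for $n$ held-out examples. This holds for models of any size.
\end{remark}
\begin{proof}
\emph{Part 1.} Condition on the examples, which makes the blocks independent. The sampler \eqref{eq:sampler} is \eqref{eq:euler} with $\theta_j=-(s_j/\sigma_j)\widehat u_j$, and $s_j^2/\sigma_j^2\le h$. Also $v_{k+1}/v_k=e^{-L/K}$. Hence Assumption \ref{ass:euler} holds with $\kappa^2=S/K$, and Theorem \ref{thm:euler} gives \eqref{eq:dsm1}. On the torus, apply it to the periodic extension of the fields and project the output.

\emph{Part 2.} Put $\tau=m/K$. We may assume $\tau\le1$, since otherwise $\epsilon_m\ge1$. Let $\nu_j$ be the law of $Z_j$ under the model $u^\circ$, and define the nonrandom Hilbert norm $\|u\|_*^2=h\sum_j\|u_j\|^2_{L^2(\nu_j)}$. The chain rule and Pinsker's inequality give
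\[
\TV(\mu[u^\circ],\mu[\overline u])\le\tfrac12\Phi\,,\qquad\Phi\coloneqq\|\overline u-u^\circ\|_*\le2\sqrt S\,.
\]
It remains to bound $\Phi$. For $j\in B_k$ let
\[
\overline u^{(i)}_j\coloneqq\E[\widehat u_j\mid X_1,\dots,X_n,\ N_{i,k}=0]\,,
\]
which does not depend on $X_i$. Given the examples, the indicators $I_i=1_{N_{i,k}>0}$ are independent with mean $\tau'=1-e^{-\tau}$, and
\[
\mathrm{Cov}(\widehat u_j(z),I_i)=(1-\tau')\big(\overline u_j(z)-\overline u_j^{(i)}(z)\big)\,.
\]
Bessel's inequality then gives $\sum_i|\overline u_j(z)-\overline u^{(i)}_j(z)|^2\le R^2\tau'/(1-\tau')\le2\tau R^2$. Each difference is also at most $2\tau R$, since the conditioning removes an event of probability $\tau'\le\tau$. Thus, for every training set,
\begin{align}\label{eq:stability}
\sum_i\|\overline u-\overline u^{(i)}\|_*^2\le2\tau S\,,\qquad\max_i\|\overline u-\overline u^{(i)}\|_*\le2\tau\sqrt S\,.
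\end{align}
The Efron--Stein inequality, applied in each coordinate, gives $\E\Phi^2\le2\tau S$.

For the tail, let $\Phi_i=\|\overline u^{(i)}-u^\circ\|_*$, which does not depend on $X_i$. The modified logarithmic Sobolev inequality \cite[Theorem 6.6]{blm} states that
\[
\mathrm{Ent}(e^{\lambda\Phi})\le\sum_i\E\big[e^{\lambda\Phi}\phi(-\lambda(\Phi-\Phi_i))\big]\,,\qquad\phi(x)=e^x-x-1\,.
\]
We have $\phi(x)\le x^2$ for $|x|\le1$. So for $0<\lambda\le1/(2\tau\sqrt S)$, \eqref{eq:stability} bounds the right-hand side by $2\tau S\lambda^2\E e^{\lambda\Phi}$. Herbst's argument gives $\log\E e^{\lambda(\Phi-\E\Phi)}\le2\tau S\lambda^2$ in this range. Choosing $\lambda=t/(4\tau S)$ yields
\[
\Pp(\Phi\ge\E\Phi+t)\le\exp\big(-t^2/(8\tau S)\big)
\]
for $t\le2\sqrt S$, and for larger $t$ the event is empty. Hence $\Phi^2\le C\tau S\log(e/\delta)$ with probability at least $1-\delta/2$. Together with part 1 at level $\delta/2$, this proves \eqref{eq:dsm2}.

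\emph{Part 3.} We may assume $K\ge L$, since otherwise $\epsilon_m\ge1$. Then $h\le L/K\le1$. Apply Lemma \ref{lem:disc} in the appendix to $u^\circ$, note that $dh(1+L)\le2S^2/K$, and add \eqref{eq:dsm2}.
\end{proof}

\section{Application: Nearest-Neighbor Interpolation}\label{sec:nn}
We now take $\mathcal X=\mathbb T^d$ and one step per block, so $J=K$. The training pairs are drawn as in Assumption \ref{ass:dsm}. At step $j$, let $\widehat u_j(z)$ be the label $Y$ of the training input $X_i+\sigma_jY$ nearest to $z$, among the pairs received by that step. Break ties by a fixed rule, and set $\widehat u_j=0$ if the step received no pairs. Almost surely the inputs are distinct, so the empirical DSM loss is exactly zero.

Let $n\ge3$, let $\mu_0$ be uniform, and take $\sigma_0^2=\log n$ and $\sigma_J=n^{-2}$. The last noise level is far below the typical spacing of the examples, so early stopping does not prevent memorization.

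\begin{theorem}\label{thm:nn}
Let $0<\beta\le2$ and $A>1$. Suppose $P$ has a density $p$ satisfying, for all $x$ and $y$,
\begin{align}\label{eq:holder}
A^{-1}\le p(x)\le A\,,\qquad|p(x+y)+p(x-y)-2p(x)|\le A|y|^\beta\,.
\end{align}
Let $m\ge1$ and $\Lambda=\log(nmK)$. With constants depending only on $d,\beta,A$, the nearest-neighbor model has the following properties.
\begin{enumerate}
\item Accuracy of the samples:
\begin{align}\label{eq:nn1}
\E\,\TV(\mu[\widehat u],P)^2\le C\Lambda^4\Big[\Big(\frac K{nm}\Big)^{2\beta/d}+\frac mK\Big]\,.
\end{align}
\item Inconsistency of the score: if $Cm\le K\le nm$, then $\E|\widehat u_j(z)-u^*_{\sigma_j}(z)|^2\ge c$ for every $j$ and $z$.
\item Memorization: if $m\ge K$ and $P^n=\frac1n\sum_i\delta_{X_i}$, then
\begin{align}\label{eq:nn3}
\E\,\TV(\mu[\widehat u],P^n_{\sigma_J})^2\le C\Lambda^{d+4}\Big[\Big(\frac Km\Big)^{2/(d+2)}+\frac1K+\frac1n\Big]\,.
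\end{align}
\end{enumerate}
In particular, for $m=1$ and $K=\lceil n^{2\beta/(2\beta+d)}\rceil$,
\begin{align}\label{eq:minimax}
\E\,\TV(\mu[\widehat u],P)\le C\,n^{-\beta/(2\beta+d)}\log^2n\,.
\end{align}
\end{theorem}
\begin{remark}
Condition \eqref{eq:holder} covers H\"older densities of order $\beta$ that are bounded below, for which $n^{-\beta/(2\beta+d)}$ is the minimax rate \cite{yang}. To see the role of reuse, let $K=n^a$ and $m=n^b$ with $a>0$ and $b\ge0$. The model is consistent for $a-1<b<a$, and it is minimax up to logarithms at $b=a-2\beta/(2\beta+d)$. For $b>a$, all but $o(1)$ of its mass lies within $n^{-3/2}$ of the examples. That set has $P$-measure $O(n^{-1/2})$, so the error tends to one. The training loss is zero in all of these regimes.
\end{remark}
\begin{proof}
Choose $R^2=C\Lambda\ge d$ so that $\E[(1+|Y|^2)1_{|Y|>R}]\le(nmK)^{-3}$, and let $\widehat u^R=\widehat u\,1_{|\widehat u|\le R}$. This model satisfies Assumption \ref{ass:dsm} with $L\le C\Lambda$ and $S\le C\Lambda^2$. The expected number of labels is $nm$. Summing over them gives, conditionally on the examples,
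\begin{align}\label{eq:trunc}
\Pp(\widehat u^R\ne\widehat u)\le(nmK)^{-2}\,,\qquad\E|\widehat u_j^R(z)-\widehat u_j(z)|\le(nmK)^{-2}\,.
\end{align}
It therefore suffices to prove \eqref{eq:nn1} and \eqref{eq:nn3} for $\widehat u^R$. The Fourier series of the heat kernel shows that both $P_{\sigma_0}$ and $P^n_{\sigma_0}$ are within $C/n$ of $\mu_0$ in total variation. Put $\tau=m/K$ and $N=n\tau$. Fix a step $j$ and write $\sigma=\sigma_j$.

\emph{Part 1.} We may assume $1\le N\le n$, as otherwise \eqref{eq:nn1} is trivial. Then $\tau'=1-e^{-\tau}\ge\tau/2$. Fix $z$. Let $\widetilde u(z)$ be the nearest-neighbor prediction when only the first pair from each example is kept. The kept pairs form an independent sample of Binomial$(n,\tau')$ size.

The two predictions differ only if a discarded input is nearer to $z$ than all kept inputs from other examples. By symmetry, a given discarded input does this with probability $\E[1/(1+B)]\le1/(n\tau')$, where $B\sim\mathrm{Binomial}(n-1,\tau')$. The expected number of discarded inputs is at most $n\tau^2/2$. Hence
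\begin{align}\label{eq:couple}
\Pp\big(\widetilde u(z)\ne\widehat u_j(z)\big)\le\tau\,.
\end{align}
The second bound in \eqref{eq:trunc} holds for $\widetilde u$ as well, so
\begin{align}\label{eq:couple2}
|\E\widehat u^R_j(z)-\E\widetilde u(z)|\le2R\tau+(nmK)^{-2}\,.
\end{align}

With probability $e^{-N}$ there is no kept input. Otherwise the nearest one is $z+y$, where $y\in[-\frac12,\frac12]^d$ has subprobability density $p_\sigma(z+y)w(y)$, with
\[
w(y)\coloneqq n\tau'\big(1-\tau'P_\sigma(B(z,|y|))\big)^{n-1}\le Ne^{-cN|y|^d}\,.
\]
Here $B(z,r)$ is the ball in the torus, and we used $p_\sigma\ge A^{-1}$. The label of that input has conditional mean $u^*_\sigma(z+y)$. Define
\[
f(x)\coloneqq\big(u^*_\sigma(x)-u^*_\sigma(z)\big)p_\sigma(x)=\E\big[(Y-u^*_\sigma(z))\,p(x-\sigma Y)\big]\,.
\]
Then $f(z)=0$ and $|u^*_\sigma(z)|\le A^2\sqrt d$, so \eqref{eq:holder} gives $|f(z+y)+f(z-y)|\le C|y|^\beta$, uniformly in $\sigma$. Since $w$ is even,
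\begin{align}\label{eq:bias}
|\E\widetilde u(z)-u^*_\sigma(z)|=\Big|\int f(z+y)w(y)\,dy-e^{-N}u^*_\sigma(z)\Big|\le CN^{-\beta/d}\,.
\end{align}

By \eqref{eq:couple2} and \eqref{eq:bias}, the square of the bias term in \eqref{eq:dsm3} is at most $C\Lambda^2(N^{-2\beta/d}+\tau)$. We also have $\epsilon_m^2\le C\Lambda^4\tau$ and $n^{-2}\le\tau$. Finally, \eqref{eq:holder} and the symmetry of $Y$ give $\TV(P_{\sigma_J},P)\le C\sigma_J^\beta\le CN^{-\beta/d}$. Integrating the tail bound \eqref{eq:dsm3} proves \eqref{eq:nn1}, and \eqref{eq:minimax} follows.

\emph{Part 2.} Given its location $x$, the label of the nearest kept input has density $p(x-\sigma y)/p_\sigma(x)\ge A^{-2}$ with respect to $\gamma$. Therefore
\[
\Pp\big(|\widetilde u(z)-u^*_\sigma(z)|\ge1\big)\ge(1-e^{-1})A^{-2}\inf_{a\in\mathbb R^d}\Pp(|Y-a|\ge1)\eqqcolon c_0>0\,.
\]
When $\tau\le c_0/2$, the claim follows from \eqref{eq:couple}.

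\emph{Part 3.} Now $\tau\ge1$. Condition on the examples. Let $p^n_\sigma$ and $u^n_\sigma$ be the density and the predictor \eqref{eq:ustar} associated with $P^n$. For $X\sim P^n$, differentiation gives
\[
\sigma\nabla u^n_\sigma(x)=I_d-\mathrm{Cov}(Y\mid X+\sigma Y=x)\,.
\]
Jensen's inequality, applied to $e^{|Y|^2/4}$, gives
\[
\E\big[|Y|^2\mid X+\sigma Y=x\big]\le4\log\frac{2^{d/2}p^n_{\sqrt2\sigma}(x)}{p^n_\sigma(x)}\,.
\]
We have $p^n_{\sqrt2\sigma}\le C(1+\sigma^{-1})^d$ and $p^n_\sigma(X_i+\sigma y)\ge n^{-1}(2\pi\sigma^2)^{-d/2}e^{-|y|^2/2}$. Consequently,
\begin{align}\label{eq:lip}
|u^n_\sigma|^2\le C\Lambda\quad\text{and}\quad\sigma\|\nabla u^n_\sigma\|\le C\Lambda\qquad\text{at }X_i+\sigma y\text{ whenever }|y|\le R+1\,.
\end{align}

Let $\overline u$ be the mean of $\widehat u^R$ given the examples. Fix $z=X_i+\sigma y$ with $|y|\le R$, and put $r=\tau^{-1/(d+2)}$. Let $\mathcal E$ be the event that some training input lies within $\sigma r$ of $z$. Counting only the draws from $X_i$, we get
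\[
\Pp(\mathcal E^c)\le q(y)\coloneqq\exp\big(-\tau\,\Pp(|Y-y|\le r)\big)\,.
\]
The pairs form a Poisson process, so given all the inputs, the label at an input $x$ has mean $u^n_\sigma(x)$. Splitting according to $\mathcal E$, and using \eqref{eq:trunc} and \eqref{eq:lip}, we obtain
\[
|\overline u_j(z)-u^n_\sigma(z)|\le C\Lambda r+C\sqrt\Lambda\,q(y)+(nmK)^{-2}\,.
\]

Partition $\{|y|\le R\}$ into at most $C(R/r)^d$ cells $D$ of diameter at most $r$. Then
\[
\int_{|y|\le R}q\,d\gamma\le\sum_D\gamma(D)e^{-\tau\gamma(D)}\le C(R/r)^d/\tau\,.
\]
The region $|y|>R$ contributes at most $C\Lambda/K$ to the mean squared error. This follows from the Cauchy--Schwarz inequality, since $|\overline u_j|\le R$ and $\int|u^n_\sigma|^4dP^n_\sigma\le\E|Y|^4$. Averaging over $i$ and $y$ gives
\[
\|\overline u_j-u^n_\sigma\|^2_{L^2(P^n_\sigma)}\le C\Lambda^{d+2}\big(\tau^{-2/(d+2)}+K^{-1}\big)\,.
\]
We may assume $K\ge L$, as otherwise \eqref{eq:nn3} is trivial. Apply Lemma \ref{lem:disc} with target $P^n$ and model $\overline u$, and combine it with \eqref{eq:dsm1}. This proves \eqref{eq:nn3}.
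\end{proof}

\section{Conclusion}
A stochastic diffusion sampler averages out score errors that are independent across time, even when those errors are frozen, large and discontinuous. For blockwise training, the sampling error is controlled by the bias of the learning algorithm, the number of blocks $K$, and the ratio $m/K$. For nearest-neighbor interpolation this gives the minimax rate up to logarithms, together with a transition to memorization at about one draw per example per timestep.

The results have two limitations. First, they need independence or short-range dependence in time (Remark \ref{rem:local}), so they do not cover a network that shares all its parameters across timesteps. Some such condition is necessary: if the signs in the example after Theorem \ref{thm:euler} are all equal, nothing averages out. Second, with $R^2\approx d$, Theorem \ref{thm:dsm} is informative only when $K\gg d^2L^2$. The best dependence on $d$ remains open.

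\appendix
\section{Sampling with a Deterministic Model}
The following estimate is standard; compare \cite{chen,benton}. We include a proof that covers both $\mathbb R^d$ and $\mathbb T^d$ and needs no moments of $P$.

\begin{lemma}\label{lem:disc}
Let $h\le1$. For every distribution $P$ on $\mathcal X$ and every bounded measurable model $u$,
\[
\TV(\mu[u],P_{\sigma_J})\le\TV(\mu_0,P_{\sigma_0})+\Big(h\sum_{j<J}\|u_j-u^*_{\sigma_j}\|^2_{L^2(P_{\sigma_j})}+dh(1+L)\Big)^{1/2}\,.
\]
\end{lemma}
\begin{proof}
By data processing we may take $\mu_0=P_{\sigma_0}$. Write $p_j=p_{\sigma_j}$. The exact reverse step carries $P_{\sigma_j}$ to $P_{\sigma_{j+1}}$. It moves $z$ by an increment $x\in\mathbb R^d$ whose density relative to $N(0,s_j^2I_d)$ is $p_{j+1}(z+x)/p_j(z)$. The sampler instead uses the increment law $N(s_j^2b,s_j^2I_d)$, with $b=-u_j(z)/\sigma_j$.

The Gaussian logarithmic Sobolev inequality \cite{gross} states that $\KL(\nu\|\nu')\le\frac{s^2}2\int|\nabla\log(d\nu/d\nu')|^2d\nu$ when $\nu'$ is Gaussian with covariance $s^2I_d$. The relative entropy of the exact increment with respect to that of the sampler is thus at most
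\[
\tfrac12s_j^2\,\E\big|\nabla\log p_{j+1}(z+x)-b\big|^2\,.
\]
Under the exact step, $\nabla\log p_{j+1}(z+x)$ has mean $\nabla\log p_j(z)$. Let $E_j=\|u^*_{\sigma_j}\|^2_{L^2(P_{\sigma_j})}\in[0,d]$. Averaging over $z\sim P_{\sigma_j}$ turns the last display into
\[
\tfrac12(1-e^{-h})\Big(e^hE_{j+1}-E_j+\|u_j-u^*_{\sigma_j}\|^2_{L^2(P_{\sigma_j})}\Big)\,.
\]
Finally, $\sum_j(e^hE_{j+1}-E_j)\le d+(e^h-1)Jd\le d(1+2L)$. The chain rule and Pinsker's inequality give the claim.
\end{proof}

\begin{thebibliography}{99}
\bibitem{arsenyan} V.~Arsenyan, E.~Vardanyan and A.~Dalalyan, Assessing the quality of denoising diffusion models in Wasserstein distance: noisy score and optimal bounds, 2025.
\bibitem{belkin} M.~Belkin, A.~Rakhlin and A.~B.~Tsybakov, Does data interpolation contradict statistical optimality?, AISTATS, 2019.
\bibitem{benton} J.~Benton, V.~De Bortoli, A.~Doucet and G.~Deligiannidis, Nearly $d$-linear convergence bounds for diffusion models via stochastic localization, ICLR, 2024.
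\bibitem{biau} G.~Biau, F.~C\'erou and A.~Guyader, On the rate of convergence of the bagged nearest neighbor estimate, J. Mach. Learn. Res. 11 (2010).
\bibitem{birrell} J.~Birrell, Concentration inequalities for stochastic optimization of unbounded objective functions with application to denoising score matching, arXiv:2502.08628.
\bibitem{birrell2} J.~Birrell, A generalized McDiarmid inequality: non-uniform unbounded differences and sample reuse, arXiv:2610.17159.
\bibitem{bolthausen} E.~Bolthausen, A note on the diffusion of directed polymers in a random environment, Comm. Math. Phys. 123 (1989).
\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.
\bibitem{chen} S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim and A.~R.~Zhang, Sampling is as easy as learning the score, ICLR, 2023.
\bibitem{das} A.~Das, D.~Nagaraj and A.~Raj, Utilising the CLT structure in stochastic gradient based sampling, COLT, 2023.
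\bibitem{dou} Z.~Dou, S.~Kotekal, Z.~Xu and H.~H.~Zhou, From optimal score matching to optimal sampling, 2024.
\bibitem{farghly} T.~Farghly, B.~Dupuis, A.~Durmus and U.~Simsekli, Benign overfitting does not occur in diffusion models, arXiv:2607.02671.
\bibitem{galeati} L.~Galeati and C.~Ling, Stability estimates for singular SDEs and applications, Electron. J. Probab. 28 (2023).
\bibitem{george} A.~J.~George, R.~Veiga and N.~Macris, Denoising score matching with random features: insights on diffusion models from precise learning curves, 2025.
\bibitem{gross} L.~Gross, Logarithmic Sobolev inequalities, Amer. J. Math. 97 (1975).
\bibitem{gupta} S.~Gupta, A.~Parulekar, E.~Price and Z.~Xun, Improved sample complexity bounds for diffusion model training, NeurIPS, 2024.
\bibitem{kontorovich} A.~Kontorovich, Concentration in unbounded metric spaces and algorithmic stability, ICML, 2014.
\bibitem{latourelle} H.~Latourelle-Vigeant, S.~Chewi, A.-A.~Pooladian, J.~Sous and T.~Misiakiewicz, Generalization, memorization, and overfitting for diffusion models trained in the lazy high-dimensional regime, arXiv:2608.23938.
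\bibitem{mcdiarmid} C.~McDiarmid, On the method of bounded differences, Surveys in Combinatorics, 1989.
\bibitem{miyatake} B.~Miyatake, Approximation families and the statistical efficiency of denoising score matching, arXiv:2610.36205.
\bibitem{nelson} E.~Nelson, The free Markoff field, J. Funct. Anal. 12 (1973).
\bibitem{oko} K.~Oko, S.~Akiyama and T.~Suzuki, Diffusion models are minimax optimal distribution estimators, ICML, 2023.
\bibitem{rassoul} F.~Rassoul-Agha and T.~Sepp\"al\"ainen, An almost sure invariance principle for random walks in a space-time random environment, Probab. Theory Related Fields 133 (2005).
\bibitem{rio} E.~Rio, Moment inequalities for sums of dependent random variables under projective conditions, J. Theoret. Probab. 22 (2009).
\bibitem{soloff} J.~A.~Soloff, R.~F.~Barber and R.~Willett, Bagging provides assumption-free stability, J. Mach. Learn. Res. 25 (2024).
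\bibitem{song} Y.~Song, J.~Sohl-Dickstein, D.~P.~Kingma, A.~Kumar, S.~Ermon and B.~Poole, Score-based generative modeling through stochastic differential equations, ICLR, 2021.
\bibitem{vastola} J.~J.~Vastola, Generalization through variance: how noise shapes inductive biases in diffusion models, ICLR, 2025.
\bibitem{vincent} P.~Vincent, A connection between score matching and denoising autoencoders, Neural Comput. 23 (2011).
\bibitem{wang} S.~Wang and X.~Zhang, Score accuracy and the query complexity of diffusion sampling, arXiv:2612.27482.
\bibitem{yang} Y.~Yang and A.~Barron, Information-theoretic determination of minimax rates of convergence, Ann. Statist. 27 (1999).
\bibitem{zhang} K.~Zhang, H.~Yin, F.~Liang and J.~Liu, Minimax optimality of score-based diffusion models: beyond the density lower bound assumptions, ICML, 2024.
\end{thebibliography}

\end{document}
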